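# The Trade-Off Between False Change Points and Denoising Error for Least Squares With a Convex Penalty

Claude

*Autonomous unpublished manuscript*

*Abstract*—We study offline change point detection by least squares with an arbitrary convex penalty. The signal has $N$ samples and $K$ well separated, randomly placed jumps, each at least as large as the standard deviation $\sigma$ of the white Gaussian noise. Fix an integer $n\ge1$ and let $N/K$ be large. We prove that, for any convex penalty chosen in advance, the estimate has with high probability either more than $nK$ jumps or a squared error of order at least $\sigma^2K(N/K)^{1/n}$. The exponent is exact for every $n$: for fixed $K$ and fixed, sufficiently large jump heights, a modification of the normalized fused LASSO attains it. We also prove that a squared error of order $\sigma^2K\ln(N/K)$ requires at least of order $K\ln(N/K)$ jumps. This holds in expectation for every nonexpansive denoiser and, if $K\le(N/3)^{1/9}$, with high probability along the whole regularization path of every convex penalty.

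*Index Terms*—Change point detection, convex regularization, fused LASSO, staircasing, lower bounds.

## I. INTRODUCTION

A method for denoising piecewise constant signals, such as copy number profiles or power consumption records, is judged on two counts. Its output should be close to the signal, and its jumps should be the true change points. The standard convex method, total variation denoising [1] or the fused LASSO (FL) [2], does well on the first count when the change points are well spaced [3]. It does badly on the second. It tends to insert a staircase between steps of the same sign, however small the noise [4], [5], and false jumps have to be removed afterwards [6].

Owrang, Malek-Mohammadi, Proutiere and Jansson [7] repaired this defect without giving up convexity. Their normalized FL (NFL) weights the differences by a strictly concave function of position, and it finds the change points exactly as the noise vanishes. This raises the question of what the best convex penalty can do at a fixed noise level. The benchmark is the nonconvex $\ell_0$ penalty. For a fixed number $K$ of well separated jumps, it returns exactly $K$ jumps with squared error $O(\sigma^2\ln N)$, with high probability [8], [9].

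We show that no convex penalty comes close, and we determine the trade-off. The results concern well separated jumps of height at least $\sigma$ at random positions.

- With a penalty chosen in advance, reporting at most $n$ jumps per true jump costs a squared error of order $\sigma^2K(N/K)^{1/n}$, for each fixed $n$ (Theorem 1).
- For fixed $K$ and fixed, sufficiently large heights, an explicit penalty attains this rate for each $n$ (Theorem 2). For $n=1$ it is NFL.
- A squared error of order $\sigma^2K\ln(N/K)$ forces of order $\ln(N/K)$ jumps per true jump. This holds in expectation for nonexpansive denoisers (Theorem 3), and for convex penalties with any data-driven tuning when $K\le(N/3)^{1/9}$ (Theorem 4).

The closest earlier negative results [4], [5], [9] concern FL itself. The conflict between selection and estimation is familiar for the LASSO [10]. Lower bounds for broad classes of convex penalties appear in [11]–[13], but they address regression error and do not count change points. We know of no earlier bound on that count which covers all convex penalties. Our main tool is the classical cyclic monotonicity of subgradients [14], applied to a jump that slides along the signal.

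## II. FROM FUSED LASSO TO GENERAL CONVEX PENALTIES

### A. Model

We observe
$$y=m^*+\sigma\epsilon,\qquad \epsilon\sim\mathcal N(0,I_N).\tag{1}$$
A vector $m$ has a *jump* at $t$ if $Dm(t)=m(t+1)-m(t)$ is nonzero. We write $1_I$ for the indicator of a set of samples $I$, and $\|\cdot\|$ for the Euclidean norm.

Let $N=3KL$, and split the samples into $K$ consecutive *blocks* of length $3L$. The change point $s_i$ is uniform on the middle third of block $i$, independently of the other change points and of the noise. The signal is
$$m^*=\sum_{i=1}^K\Delta_i1_{(s_i,N]},\qquad|\Delta_i|\ge\sigma,\tag{2}$$
with arbitrary deterministic heights $\Delta_i$. We consider the estimators
$$\hat m=\operatorname*{argmin}_{m\in\mathbb R^N}\Big\{\tfrac12\|y-m\|^2+R(m)\Big\},\tag{3}$$
where the *convex penalty* $R:\mathbb R^N\to\mathbb R\cup\{+\infty\}$ is proper, closed and convex. It may depend on $N$, $K$, $\sigma$ and the heights, but not on $y$ or the $s_i$. Let $\hat K$ be the number of jumps of $\hat m$, and put
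$$e=m^*-\hat m,\qquad \mathcal E=\|e\|^2/\sigma^2.$$
In all proofs we rescale so that $\sigma=1$.

We use two standard facts [14]. The map $y\mapsto\hat m$ is nonexpansive, that is, 1-Lipschitz. Also, $\hat m$ is characterized by
$$\langle y-\hat m,\,m-\hat m\rangle\le R(m)-R(\hat m)\quad\text{for all }m.\tag{4}$$

We also need to shift the noise. Let $k$ be a random index independent of $\epsilon$, let $G_k$ be Borel sets, and let $\|\zeta_k\|\le1$. Then
$$\Pr(\epsilon\in G_k)^2\le3\Pr(\epsilon+\zeta_k\in G_k).\tag{5}$$
This follows from the Cauchy–Schwarz inequality, because the likelihood ratio has second moment at most $\exp(1)$.

To study block $i$, we condition on the other change points and write $m_k$ for the signal with $s_i=k$. Then $k$ is uniform on $L$ consecutive positions, and each position has at least $L$ samples of the block on either side. The *offset* of a jump of $\hat m$ at $t$ is $t-k$.

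### B. The Failure of Convex Penalties

**Theorem 1.** There is an absolute constant $C$ such that, under (1)–(3), for every convex penalty, every integer $n\ge1$ and every $\delta>0$,
$$\Pr\big(\hat K\le nK\ \text{ and }\ \mathcal E\le\delta KL^{1/n}\big)\le Cn^3\big(\delta^{1/4}+L^{-1/(2n)}\big).\tag{6}$$

Take $n=1$ and let $L\to\infty$. If $\mathcal E/N\to0$ in probability, then $\Pr(\hat K>K)\to1$. Thus no estimator (3) is consistent both for the signal and for the number of change points.

The proof shows that an accurate estimate must have jumps at many different distances from each change point.

**Lemma 1.** Fix a block, an integer $q\ge2$ with $q^n\le L$, and $0<\eta\le1/20$. Let $\mathcal G$ be the event that the squared error on the block is at most $\sigma^2\eta^2q$. The intersection of $\mathcal G$ with each of the following events has probability $O(\sqrt{\eta+1/q})$, with an absolute constant.

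- (a) At most one jump has offset in $(-q,q)$.
- (b) For a given $1\le j<n$, no jump has offset in $[q^{j-1},q^{j+1})$. The same holds for the mirror interval.
- (c) For $n\ge2$: exactly two jumps have offsets in $(-q^2,q^2)$, one in $(-q,0)$ and one in $(0,q)$.

*Proof.* Subtract the other steps, which are constant on the block, and change sign if necessary. Then $m_k=\Delta1_{(k,N]}$ with $\Delta\ge1$. These operations replace $R$ by another convex penalty. So does the reflection $m(t)\mapsto\Delta-m(N+1-t)$, which negates offsets and errors.

For each event we choose shifts $\zeta_k$ below. Given $z\in\mathbb R^N$, call $k$ *bad* if both $\mathcal G$ and the event occur for the data $m_k+z+\zeta_k$. By (5), it suffices to show that for every $z$ there are $O(\eta L+L/q)$ bad positions.

For bad positions $k_1<\dots<k_T$, let $y_r,\hat m_r,e_r$ be the data, estimate and error at $k_r$, and put $h_r=k_{r+1}-k_r$. We may assume $T\ge2$. On $\mathcal G$,
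$$\Big|\sum_{t\in I}e(t)\Big|\le\eta\sqrt{q|I|}\quad\text{for every subset $I$ of the block.}\tag{7}$$

*Event (a).* If no jump had offset in $(-q/2,q/2)$, the squared error would be at least $q\Delta^2/4>\eta^2q$. So the single jump is at a point $s$ with $|s-k|<q/2$.

Each of the two adjacent levels of $\hat m$ covers at least $q/2$ samples on its own side of $k$. These levels are therefore within $2\eta$ of $0$ and $\Delta$. Between $s$ and $k$ the absolute error is at least $\Delta/2$, so
$$\Delta^2|s-k|\le4\eta^2q.\tag{8}$$

The mean of $\hat m$ over any interval $(s,s+h]$ in the block is at least $\Delta-4\eta$. This is clear if $s+h\le k+q$. Otherwise $h>q/2$, and by (7) the samples beyond $k+q$ lower the sum by at most $2\eta h$. Likewise, the mean over $(s-h,s]$ is at most $4\eta$.

Take $\zeta_k=-\frac121_{\{k+1\}}$. Let $k_1<\dots<k_T$ be all the bad positions, and let $t_r$ be the point $s$ belonging to $k_r$. Comparing means over $(t_r,t_{r+1}]$ and using nonexpansiveness gives
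$$(\Delta-8\eta)^2(t_{r+1}-t_r)\le\|\hat m_{r+1}-\hat m_r\|^2\le\|y_{r+1}-y_r\|^2=\Delta^2h_r-\Delta+\tfrac12.$$
The first inequality is trivial when $t_{r+1}\le t_r$. Summing over $r$ and using (8), we get
$$(T-1)\Delta/2\le16\eta\Delta L+8\eta^2q.$$
Hence $T\le1+O(\eta L)$.

*A cycle inequality for (b) and (c).* Put $d=q^j$ in case (b) and $d=2q$ in case (c), so that $q\le d\le2L/q$. Take $\zeta_k=-d^{-1/2}1_{(k,k+d]}$. Let $k_1<\dots<k_T$ be the bad positions in one residue class modulo $d$, so $h_r\ge d$ and $T\le2L/d$.

Identify the index $T+1$ with $1$. Summing (4) around the cycle gives
$$\sum_{r=1}^T\langle z+\zeta_{k_r}+e_r,\ \hat m_{r+1}-\hat m_r\rangle\le0.$$
The terms containing $z$ cancel. Substituting $\hat m_r=m_{k_r}-e_r$ yields
$$\sum_{r=1}^T\Big\{\langle\zeta_{k_r}+e_r,\,m_{k_{r+1}}-m_{k_r}\rangle-\langle\zeta_{k_r},e_{r+1}-e_r\rangle+\tfrac12\|e_{r+1}-e_r\|^2\Big\}\le0.$$

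For $r<T$, the first inner product equals $\Delta\sqrt d-\Delta A_r$, where $A_r$ is the sum of $e_r$ over $(k_r,k_{r+1}]$. For $r=T$, it is at least $-\Delta\eta\sqrt{qL}$ by (7). The second inner product is at most $2\eta\sqrt q$ in absolute value. Consequently,
$$(T-1)\Delta\sqrt d\le\Gamma+O\big(\eta\Delta L/\sqrt d\big),\qquad\Gamma=\sum_{r<T}\Big(\Delta A_r-\tfrac12\|e_{r+1}-e_r\|^2\Big).\tag{9}$$
It remains to prove that $\Gamma=O(\eta\Delta L/\sqrt d)$. This gives $T\le1+O(\eta L/d)$, and summing over the $d$ classes finishes the proof.

*Event (b).* By reflection, we need only treat positive offsets. The error $e_r$ is constant on the samples from $k_r+d/q$ to $k_r+dq$. There are at least $dq/2$ of them, so $|e_r|\le2\eta/\sqrt d$ there.

If $h_r\le dq$, applying (7) to the first $d/q$ samples gives
$$A_r\le\eta\sqrt d+2\eta h_r/\sqrt d\le3\eta h_r/\sqrt d.$$
If $h_r>dq$, then (7) gives $A_r\le\eta h_r/\sqrt d$ directly. Thus $\Gamma\le3\eta\Delta L/\sqrt d$.

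*Event (c).* Let the two jumps be at $t^-<k<t^+$, and let $v$ be the value of $\hat m$ on $I=(t^-,t^+]$. By reflection, we may add the condition $\sum_Ie\le0$ to the event. This condition implies $v\ge0$, and so
$$\sum_Ie^2=\sum_Ie\,(m_k-v)\ge\Delta\sum_{(k,t^+]}e.\tag{10}$$
On each side of $I$ the error is constant on at least $q^2/2$ samples. Hence
$$|e|\le2\eta/\sqrt q\quad\text{on }(k-q^2,k+q^2]\setminus I.\tag{11}$$

Let $I_r$ be the interval belonging to $k_r$, and put $B_r=\sum_{I_r}e_r^2\le\eta^2q$. The $I_r$ are disjoint. Combine (10) with (11) if $h_r\le q^2$, and with (7) otherwise, to get
$$\Delta A_r\le B_r+2\eta\Delta h_r/\sqrt q.$$

Next, the sum of $|e_re_{r+1}|$ over either $I_r$ or $I_{r+1}$ is at most $2\eta^2h_r/\sqrt q$. Indeed, if $h_r\le q^2/2$, then (11) bounds it by $2\sqrt2\,\eta^2\sqrt q$, and $h_r\ge2q$. If $h_r>q^2/2$, the Cauchy–Schwarz bound $\eta^2q$ suffices. Restricting the norm to $I_r\cup I_{r+1}$ now gives
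$$\|e_{r+1}-e_r\|^2\ge B_r+B_{r+1}-8\eta^2h_r/\sqrt q.$$
The $B_r$ telescope in (9), so $\Gamma\le B_1/2+O(\eta\Delta L/\sqrt q)$. Since $q^2\le L$, this is $O(\eta\Delta L/\sqrt d)$. $\square$

*Proof of Theorem 1.* Put $q=\lfloor L^{1/n}\rfloor$ and $\eta^2=4(n+1)\delta$. We may assume $q\ge2$ and $\eta\le1/20$, since (6) is otherwise trivial. Suppose that $\mathcal G$ holds in a block and that none of the $O(n)$ events of Lemma 1 occurs. We claim that the block contains at least $n+1$ jumps.

If $n$ is odd, the failure of (a) gives two jumps at distance less than $q$ from $k$. The failure of (b) gives two more for each of $j=2,4,\dots,n-1$.

If $n$ is even, there are at least three jumps at distance less than $q^2$. Otherwise the failure of (a), and of (b) with $j=1$, would imply (c). The failure of (b) gives two more for each of $j=3,5,\dots,n-1$. This proves the claim.

Thus a given block satisfies $\mathcal G$ and contains at most $n$ jumps with probability $O(n\sqrt{\eta+1/q})$. On the event in (6), at least $K/(n+1)$ blocks contain at most $n$ jumps. Since $\mathcal E\le2\delta Kq$, at most $K/(2n+2)$ blocks violate $\mathcal G$. So at least $K/(2n+2)$ blocks have both properties, and Markov's inequality gives (6). $\square$

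### C. The Peaked Normalized Fused LASSO

Lemma 1 suggests placing the extra jumps at geometrically growing distances from each change point. We construct a penalty that does this without knowing where the change points are.

Fix $n$, and now let $q=\lceil N^{1/n}\rceil$. If $n=2J+1$, put $\ell=1$. If $n=2J+2$, put $\ell=q$. In both cases $N\le q^n=\ell q^{2J+1}$. Jumps will be allowed only on the grid $\Lambda=\ell\mathbb Z\cap[\ell,N-\ell]$.

For a parameter $a>0$, define the distances and slopes
$$\rho_0=0,\qquad\rho_j=\ell q^{2j-1}\ \ (1\le j\le J),\qquad\theta_j=a\sigma\ell^{-1/2}q^{-j}\ \ (0\le j\le J).$$
Let $\omega$ be the continuous function with $\omega(0)=0$ that has slope $\theta_j$ on $[\rho_j,\rho_{j+1}]$ for $j<J$ and is constant beyond $\rho_J$. Put
$$\psi(x)=2\omega(\rho_J)-2\omega(x)+\omega\big(\min_j|x-\rho_j|\big),\qquad x\ge0.$$
The function $\omega$ is nondecreasing and concave, hence subadditive. Therefore
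$$0\le\psi(x)\le\psi(0)-\omega(x),\qquad|\psi(x)-\psi(x')|\le3\omega(|x-x'|).\tag{12}$$

A *core* is one grid point if $n$ is odd, and a pair of adjacent grid points if $n$ is even. Let $\mathcal S$ consist of the nonempty unions of cores whose left endpoints are at least $2\rho_J+2\ell$ apart. With the NFL weight $g(t)=\sqrt{t(N-t)/N}$ of [7], define
$$w_S(t)=\lambda g(t)+\psi(\operatorname{dist}(t,S)),\qquad\lambda=12K\sqrt N\,\theta_J.$$

The *peaked NFL* (PNFL) is the estimator (3) with
$$R(m)=\max_{S\in\mathcal S}\sum_{t\in\Lambda}w_S(t)\,|Dm(t)|\tag{13}$$
if all jumps of $m$ lie in $\Lambda$, and $R(m)=+\infty$ otherwise. Like the SLOPE penalty [15], (13) is convex because it is a maximum of weighted $\ell_1$ penalties. For $n=1$ we have $\psi=0$, and PNFL is NFL.

The next lemma shows that the maximum puts the peaks of the weight at the large jumps.

**Lemma 2.** Let $S\in\mathcal S$, and let every jump of $m$ lie on the grid at one of the distances $\rho_0,\dots,\rho_J$ from $S$. Suppose that $|Dm|\ge15\theta_0$ on $S$. Suppose also that, for each core of $S$, the jumps at distances $\rho_1,\dots,\rho_J$ from it have total size at most $5\theta_0$. Then $S$ attains the maximum in (13).

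*Proof.* Take $S'\in\mathcal S$ and a core $Q$ of $S$. Let $Q'$ be the core of $S'$ whose left endpoint is nearest to that of $Q$, and let $h$ be the distance between these endpoints. Every other core of $S'$ is at distance at least
$$\max(h,\,2\rho_J+2\ell-h)-\ell\ \ge\ \max(\rho_J,\,2\rho_J-h)$$
from $Q$.

Some point of $Q$ is at distance $h$ from $Q'$, and hence at distance at least $\min(h,\rho_J)$ from $S'$. By (12), replacing $S$ by $S'$ lowers its weight by at least $\omega(h)$. No weight on $Q$ increases.

A point at distance $\rho_j$ from $Q$ has distance between $\rho_j-h$ and $\rho_j+h$ from $S'$. Its weight therefore increases by at most $3\omega(h)$. The jumps belonging to $Q$ change the sum in (13) by at most $-15\theta_0\omega(h)+5\theta_0\cdot3\omega(h)=0$. $\square$

## III. PERFORMANCE ANALYSIS OF PNFL

We use the primal-dual witness method [16]. As in [7, Lemma 1], the slack on long segments comes from the strict concavity of $g$.

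**Theorem 2.** Fix $n,K\ge1$ and $\varepsilon>0$. There are constants $a,C,N_0$, depending only on $n,K,\varepsilon$, with the following property. Under (1) and (2), suppose that $N\ge N_0$ and $|\Delta_i|\ge165K^2a\sigma$ for all $i$. Then, with probability at least $1-\varepsilon$, PNFL has $\hat K=nK$ and
$$\mathcal E\le\begin{cases}CN^{1/n},&n\text{ odd},\\[2pt]\big(C+\sum_i\Delta_i^2/\sigma^2\big)N^{1/n},&n\text{ even}.\end{cases}$$

*Proof.* Asymptotic notation refers to $N\to\infty$ with $n,K,a$ fixed.

*The candidate.* For odd $n$, the $i$th core is $\{s_i\}$. For even $n$, it consists of the two grid points enclosing $s_i$. In that case we assume that every $s_i$ is at distance at least $\sqrt\ell$ from the grid, which holds with probability $1-o(1)$.

Let $S$ be the union of these cores. The *knots* are the $nK$ grid points at distances $\rho_0,\dots,\rho_J$ from $S$. They cut $(0,N]$ into $nK+1$ pieces. Call a piece *long* unless both its ends are knots of the same core. Since $\rho_J+\ell=o(N)$, for large $N$ we have $S\in\mathcal S$, and long pieces have length at least $N/(6K)$.

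Put $\xi_i=\operatorname{sgn}\Delta_i$. Let $V$ be linear on each piece, vanish at $0$ and $N$, and equal $\xi_iw_S$ at the knots of core $i$. Write $V=\lambda G+\Psi$, where $G$ interpolates $\xi_ig$ in the same way.

The function $\Psi$ vanishes on long pieces and is constant between the two points of a core. At distance $x\le\rho_J$ outside core $i$, it equals $2\xi_i(\omega(\rho_J)-\omega(x))$. All slopes of $G$ are at most $6K/\sqrt N$ in absolute value. On long pieces this follows from $g\le\sqrt N/2$, and elsewhere from differentiating $g$. Hence the slopes of $\lambda G$ are at most $72K^2\theta_J$ in absolute value.

Let $P$ be the projection that averages over each piece. Define
$$p(t)=V(t-1)-V(t),\qquad\tilde m=Py-p,\qquad U(t)=\sum_{r>t}\big(y(r)-\tilde m(r)\big).$$
Then $U(0)=0$, and $U=V$ at the knots. The vector $(I-P)m^*$ contributes nothing to $U$ on the grid. So, on the grid points of each piece, $U-V$ is a sampled Brownian bridge.

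*The noise.* For $\alpha,\beta>0$, a Brownian bridge of length $l$ crosses the line $\alpha+\beta h$ with probability $\exp(-2\alpha(\alpha+\beta l)/l)\le\exp(-2\alpha\beta)$ [17]. By a union bound, the following two statements hold on all pieces, except with probability at most $(nK+1)(4J+6)\exp(-a^2/2)$.

- The mean of $\epsilon$ over a piece of length $l$ is at most $a/\sqrt l$ in absolute value.
- At a grid point at distance $h$ from the nearer end of its piece,
$$|U-V|\le\min_{0\le j\le J}\tfrac12\big(a^2/\theta_j+\theta_jh\big).\tag{14}$$

Choose $a$ so that the exceptional probability is at most $\varepsilon/2$, and assume both statements.

*Dual feasibility.* Let $t$ be a grid point that is not a knot, so $h\ge\ell$. On each piece, $|G|$ lies below the chord of $g$. Since $g''\le-2N^{-3/2}$, we have $\lambda(g-|G|)\ge0$ everywhere and $\lambda(g-|G|)\ge\theta_Jh$ on long pieces. Also, $\psi(\operatorname{dist}(t,S))-|\Psi(t)|\ge\omega(h)$. Since $h\le\rho_J$ on pieces that are not long,
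$$w_S(t)-|V(t)|\ge\bar\omega(h):=\omega(h)+\theta_J(h-\rho_J)_+.$$

Let $j$ be the largest index with $\rho_j\le h$. Concavity gives $\bar\omega(h)\ge\theta_jh$. We also have $\bar\omega(h)\ge a^2/\theta_j$. For $j=0$ this follows from $\theta_0\ell=a^2/\theta_0$, and for $j\ge1$ from $\theta_{j-1}\rho_j=a^2/\theta_j$. Together with (14), this proves that $|U|\le w_S$ on $\Lambda$.

*Signs of the jumps.* At a knot, $D\tilde m$ is the sum of $DPm^*$, $DP\epsilon$ and the change of slope of $V$.

Consider a knot at distance $\rho_j$ from core $i$, with $j\ge1$. Here $DPm^*=0$. Both adjacent pieces have length at least $\rho_j/2$, so $DP\epsilon=O(\theta_{j-1}/\sqrt q)$. The slope of $V$ changes by $2\xi_i\theta_{j-1}+O(\theta_{j-1}/q)$. Hence
$$D\tilde m=(2+o(1))\,\xi_i\theta_{j-1}.$$
For large $N$, these jumps have sign $\xi_i$, and their total size for each core is at most $5\theta_0$.

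At a point of core $i$, we have $\xi_iDPm^*\ge|\Delta_i|/\sqrt\ell\ge165K^2\theta_0$. The noise, $\Psi$ and $\lambda G$ contribute at most $2\theta_0$, $4\theta_0$ and $144K^2\theta_0$, respectively. So $\xi_iD\tilde m\ge15\theta_0$ there.

*Optimality.* For every $m$ whose jumps lie in $\Lambda$, summation by parts gives
$$\langle y-\tilde m,m\rangle=\sum_{t\in\Lambda}U(t)Dm(t)\le\sum_{t\in\Lambda}w_S(t)|Dm(t)|\le R(m).$$
For $m=\tilde m$, the first inequality is an equality by the signs just found, and the second by Lemma 2. So $\tilde m$ satisfies (4). It follows that $\hat m=\tilde m$ and $\hat K=nK$.

*The error.* We have $\mathcal E=\|(I-P)m^*\|^2+\|P\epsilon-p\|^2$. The first term is zero for odd $n$, and at most $\frac q4\sum_i\Delta_i^2$ for even $n$. Next, $\|P\epsilon\|^2\le a^2(nK+1)$. Finally, $\|p\|^2=O(q)$, because $\theta_j^2\rho_{j+1}=a^2q$ for $j<J$ and $N\theta_J^2\le a^2q$. Since $q\le2N^{1/n}$, the bound follows. $\square$

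For fixed $K$ and fixed, sufficiently large heights, Theorems 1 and 2 match up to constants. Among all estimators (3) that report at most $nK$ jumps with probability at least $1-\varepsilon$, the best squared error is of order $\sigma^2N^{1/n}$. In particular, in this regime NFL is rate optimal among those that report the correct number of jumps.

## IV. NONEXPANSIVE DENOISERS AND DATA-DRIVEN TUNING

We now let the number of jumps per change point grow, and we enlarge the class of methods. Put
$$F(x,b)=x\ln(2+b/x),\qquad x>0,\ b\ge0.$$
This function is jointly concave and increasing in each argument. We will prove two versions of the inequality
$$F(\hat K+2K,\ \mathcal E)\ge cK\ln L.\tag{15}$$

If $\mathcal E\le AK\ln L$, then (15) gives $\hat K+2K\ge c'K\ln L$, where $c'>0$ depends only on $A$ and $c$. If instead $\hat K\le nK$, it gives $\mathcal E\ge(n+2)K(L^{c/(n+2)}-2)$.

Call a length $d\le L$ *active* on one side of $s_i$ if the sum of $e$ over the $d$ adjacent samples on that side is at least $\sigma\sqrt d/2$ in absolute value.

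**Lemma 3.** For each change point and each side, select active lengths of which any two differ by a factor of at least two. For any estimate $\hat m$, the total number selected is at most $CF(\hat K+2K,\mathcal E)$, where $C$ is absolute.

*Proof.* Split the $L$ samples on each side of each change point into runs on which $e$ is constant. There are at most $\hat K+2K$ runs, and they are disjoint. On its own side, a run of length $l$ and squared error $b$ contributes at most $f(d)\sqrt d$ to the sum of length $d$, where
$$f(d)=\sqrt b\,\min\big(\sqrt{d/l},\sqrt{l/d}\big).$$

If $d$ is active, the numbers $\min(1,2f(d))$ add up to at least one over the runs on that side. For a single run, their sum over the selected lengths is at most
$$2\sum_{j\ge0}\min\big(1,\,2\sqrt b\,2^{-j/2}\big)\le C\ln(2+b).$$
Sum over all runs and apply Jensen's inequality. $\square$

**Theorem 3.** Assume (1) and (2) with $L\ge2$. Let $\hat m$ be any fixed nonexpansive function of $y$. Then, for an absolute constant $c>0$,
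$$F(\mathbb E\hat K+2K,\ \mathbb E\mathcal E)\ge cK\ln L.$$

*Proof.* Fix a block, a length $d\le L/2$, and two possible positions $k$ and $k+d$. Write $m_k-m_{k+d}=\tau v$ with $\|v\|=1$ and $\tau\ge1$.

Let $e$ and $e'$ be the errors for the data $m_k+\epsilon$ and $m_{k+d}+\epsilon+v$. These data are at distance $\tau-1$, so nonexpansiveness gives $\langle v,e-e'\rangle\ge1$. Hence one of the events $\langle v,e\rangle\ge1/2$ and $\langle v,e'\rangle\le-1/2$ has probability at least $1/2$. Removing the shift $v$ by (5), we obtain
$$\Pr(d\text{ is active on the right}\mid s_i=k)+\Pr(d\text{ is active on the left}\mid s_i=k+d)\ge\tfrac1{12}.$$

There are at least $L/2$ such pairs of positions, so the expected number of sides on which $d$ is active is at least $1/24$. Sum over the blocks and over the powers of two up to $L/2$. Lemma 3 and the concavity of $F$ finish the proof. $\square$

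The order $K\ln L$ cannot be improved. For increasing signals, isotonic regression has $\mathbb E\mathcal E=O(K\ln L)$ [18]. Inside a constant segment of length $l$, its jumps are also jumps of the isotonic fit to that segment alone, and that fit has at most $\ln l$ jumps on average [19]. Hence $\mathbb E\hat K=O(K\ln L)$ as well.

In practice the regularization parameter is selected from the data, as in the experiments of [7]. The resulting map need not be nonexpansive. The next theorem covers every selection rule.

**Theorem 4.** For every $\varepsilon>0$ there are $c>0$ and $L_0$ with the following property. Assume (1) and (2) with $L\ge L_0$ and $K\le L^{1/8}$, and let $R$ be any convex penalty. With probability at least $1-\varepsilon$, the estimates (3) with penalties $\lambda R$ satisfy (15) simultaneously for all $\lambda>0$.

*Proof.* For small $c$ and large $L$, (15) is immediate if $\mathcal E>L^{1/4}$ or $\hat K\ge K\ln L$. We consider only the remaining values of $\lambda$.

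With probability $1-O(1/N)$, every interval $I$ satisfies $|\sum_I\epsilon|^2\le6|I|\ln N$. Since $e$ has at most $\hat K+K+1$ constant runs, for large $L$ this implies
$$|\langle\epsilon,e\rangle|\le\sqrt{6(\hat K+K+1)\ln N}\,\|e\|\le L^{1/4}.\tag{16}$$

Fix a block and condition on the other change points. For each position $k$, let $m_k+\pi_k$ minimize $R$ over the closed ball of radius $L^{1/8}$ about $m_k$. Let $r_k\in\mathbb R\cup\{+\infty\}$ be the minimum. Neither $\pi_k$ nor $r_k$ depends on the noise or on $\lambda$.

Fix an integer $M\ge2$. Consider the lengths $d_j=\lceil L^{2/3}\rceil(2M)^j$, $j\ge0$, for which $Md_j\le L$. Their number $H$ is of order $\ln L/\ln(2M)$. Call $k$ *exposed* at $j$ if some position $k'$ satisfies
$$d_j\le|k'-k|\le Md_j\quad\text{and}\quad r_{k'}\le r_k.$$
Two unexposed positions in the same class modulo $d_j$ are more than $Md_j$ apart. So at most $L/M+d_j\le2L/M$ positions are unexposed at $j$. By Markov's inequality, with probability at least $1-4/M$, the true position $k$ is exposed at $H/2$ or more indices.

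For each such index choose one $k'=k'_j$ independently of the noise, and let $v_j$ be the unit vector along $m_{k'_j}-m_k$. Given $k$, the variables $\langle\epsilon,v_j\rangle$ are standard normal, with correlations between $0$ and $2^{-|j-j'|/2}$.

By Gebelein's inequality [20], functions of two jointly Gaussian variables have no larger absolute correlation than the variables themselves. The number of indices with $\langle\epsilon,v_j\rangle\ge1$ therefore has variance $O(H)$. Its mean is at least $0.15H/2$, so it is at least $H/20$ with probability $1-O(1/H)$. Moreover, with probability $1-o(1)$, we have $|\langle\epsilon,\pi_{k'_j}\rangle|\le L^{1/4}$ for all $j$.

Call the block *good* if all these statements hold. By Markov's inequality, at least $K/2$ blocks are good with probability at least $1-8/M-o(1)$. This event does not involve $\lambda$. Choose $M\ge16/\varepsilon$.

In a good block, take an index with $\langle\epsilon,v_j\rangle\ge1$ and write $k'=k'_j$. The estimate $\hat m$ lies in the ball about $m_k$, so
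$$R(m_{k'}+\pi_{k'})=r_{k'}\le r_k\le R(\hat m).$$
Whatever the value of $\lambda$, (4) now gives
$$\langle\epsilon+e,\ m_{k'}-m_k+\pi_{k'}+e\rangle\le0.$$
Using (16) and $\|m_{k'}-m_k\|\ge L^{1/3}$, we get $\langle\epsilon+e,v_j\rangle\le3L^{-1/12}$. For large $L$, it follows that $\langle e,v_j\rangle\le-1/2$.

Thus $|k'_j-k|$ is active on the side of $k'_j$. These lengths at least double from one index to the next, and the good blocks supply at least $KH/40$ of them. Lemma 3 gives (15). $\square$

## V. CONCLUSION

At a fixed noise level, accurate least squares denoising with a convex penalty produces false change points, even for one large step at a random position. With a penalty chosen in advance, allowing $n$ jumps per change point costs a squared error of order $\sigma^2N^{1/n}$. For fixed $K$ and fixed, sufficiently large heights, PNFL attains this rate, and NFL is its case $n=1$. Logarithmic error requires logarithmically many jumps.

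For data-driven tuning and general nonexpansive maps, our lower bounds give the exponent only up to a constant factor. We have not proved a matching upper bound for growing $K$, or shown that PNFL can be solved as quickly as FL. The lower bounds do not in general cover post-processing [6], other loss functions [5], or nonconvex penalties [8], [21]. They show that a departure from (3) is necessary to match the $\ell_0$ estimator on both counts.
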